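\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{cond}{Condition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\Eb}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\1}{\mathbf 1}
\newcommand{\NN}{\mathcal N}

\title{Mean Excesses of Marked Point Processes:\\
A Short Proof and a Correction of the Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Malinowski, Schlather and Zhang stated a central limit theorem for the
excesses of a finitely dependent random field, sampled by an ergodic point
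process, over a threshold that may grow with the observation window. We
give a short argument that conditions on the point locations and needs no
limit theorem for dependent variables. It shows that the asserted normal
limit holds if and only if the conditional variance converges to the
asserted constant. This is automatic for fixed thresholds and for
tail-independent marks, among other cases. An example shows that it can
fail under the original hypotheses. Thus the statement is false in its
printed generality, and the proof given here covers exactly the cases in
which it is true.
\end{abstract}

\section{Introduction}

Data recorded at irregular times are commonly described by a marked point
process (MPP), and many of their summary statistics are averages of marks
with weights supplied by the point pattern itself. The terms of such an
average have two sources of dependence, the marks and the locations, and a
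confidence interval has to account for both.

As an example, take a sequence of financial transactions, each marked by a
loss. One may ask by how much a loss exceeds a high level on average, given
that another transaction occurs at a time lag in a set $I$. The natural
estimator weights each observed excess by the number of such neighbors.
Its asymptotic normality is the subject of the main limit theorem of
Malinowski, Schlather and Zhang, the central limit theorem (CLT) for
$m$-dependent random field models in \cite[Section~4.1]{MSZ}.

The only proof known to us is the one in \cite[Appendix~B]{MSZ}. It
develops an ergodic theorem for moving thresholds, stops the sum after a
deterministic number of exceedances, applies Berk's CLT for $m$-dependent
arrays \cite{Berk}, and treats the stopping error by fourth moments. Berk's
theorem has since been simplified and extended \cite{Janson}, but using
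that extension does not remove the other three steps. All four become
unnecessary if the locations are held fixed and the non-exceedances stay in
the sum as zeros. The number of terms is then no longer random, and cutting
gaps into the time axis leaves independent blocks. The outcome is as
follows.

\begin{itemize}
\item \emph{A short proof.} One variance inequality and a Taylor expansion
  show that the statistic is asymptotically normal with a variance $V_T$
  that depends on the locations. The CLT of \cite{MSZ} is therefore
  equivalent to a weak law of large numbers for $V_T$. This law follows
  from the ordinary ergodic theorem whenever the normalized covariances of
  the excesses converge.
\item \emph{A necessary correction.} The hypotheses of \cite{MSZ} do not
  always imply that law, even if distant marks are independent. Hence the
  printed statement cannot be proved without qualification. The condition
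  that we add is necessary for its conclusion, so no valid case is lost.
\end{itemize}

The tools are classical. Blocking is due to Bernstein \cite{Bernstein} and
was applied to $m$-dependent variables in \cite{HR}; the blocks are handled
as in Lyapunov's proof of the CLT. Blocking also yields a CLT for the
empirical mark distribution of a $\beta$-mixing MPP \cite{HLS}. CLTs
conditional on the sampling times appear in \cite{GP} for sampling along a
random walk, and \cite{BS} treats $m$-dependent processes at renewal times.
In the present setting the threshold moves and the locations need not be
mixing.

Section~\ref{sec:model} fixes the model and the hypotheses.
Section~\ref{sec:clt} states the theorem, its consequences and the
counterexample, and Section~\ref{sec:disc} compares them with \cite{MSZ}.
The appendices list the standard facts that we use and give the proofs.

\section{Random field models and mean excess statistics}\label{sec:model}

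\begin{cond}[Random field model]\label{c:model}
The locations form a stationary simple point process $G$ on $\R$ whose
points are at least $d_0>0$ apart. The process $(Y(t))_{t\in\R}$ is
measurable, strictly stationary and independent of $G$. There is $h_0>0$
such that $(Y(t))_{t\le x}$ and $(Y(t))_{t>x+h_0}$ are independent for every
$x$. The MPP is $\Phi=\{(t,Y(t)):t\in G\}$.
\end{cond}

\begin{rem}
In \cite{MSZ} the finite range is formulated for the covariance of $Y$, but
it is used as independence. The latter reading is needed. Indeed, multiply
an arbitrary stationary square-integrable process $R\ge0$ by an
independent, stationary, centered, $h_0$-dependent process of signs. The
product $Y$ has a covariance of finite range, while $|Y|=R$.
\end{rem}

Let $I\subset\R$ be a Borel set and $G_T=G\cap[0,T]$. Put
\[
 n(t)=\#\{t'\in G\setminus\{t\}:t'-t\in I\},\qquad
 A_T=\sum_{t\in G_T}n(t),\qquad \lambda=\Eb A_1 .
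\]
Mean marks are defined only if $0<\lambda<\infty$, which we assume. For a
measurable $f:\R\to[0,\infty)$ and non-decreasing thresholds $u_T\ge0$, let
\[
 \chi_T(t)=\1_{f(Y(t))>u_T},\qquad p_T=\Eb\chi_T(0)>0 .
\]
The hypotheses of \cite{MSZ} on the thresholds are the following. All
unspecified limits refer to $T\to\infty$.

\begin{cond}[Thresholds]\label{c:thr}
For $k=1,\dots,4$, the moment
$\Eb[(f(Y(0))-u_T)^k\mid f(Y(0))>u_T]$ has a finite limit, and
\begin{equation}\label{rate}
 \frac{A_T/T-\lambda}{\lambda p_T}\to0\quad\text{a.s.}
\end{equation}
\end{cond}

Let $e_T=\Eb[f(Y(0))-u_T\mid f(Y(0))>u_T]$ be the mean excess. The centered
excesses and their normalized covariance function are
\[
 X_T(t)=\bigl(f(Y(t))-u_T-e_T\bigr)\chi_T(t),\qquad
 r_T(h)=p_T^{-1}\,\Eb[X_T(0)X_T(h)] .
\]
The statistic of interest is $Z_T=S_T/\sqrt{N_T}$ (with $0/0=0$), where
\[
 S_T=\sum_{t\in G_T}n(t)X_T(t),\qquad
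 N_T=\sum_{t\in G_T}n(t)\chi_T(t),\qquad
 b_T=\Eb N_T=\lambda p_TT .
\]
Since $Y$ and $G$ are independent, $e_T$ is the second-order mean mark used
for centering in \cite{MSZ}. In the notation of that paper,
$S_T=\hat\alpha^*_{f_{u_T}}(I,\Phi,T)$,
$N_T=\hat\alpha_{f_{\mathrm{cond},u_T}}(I,\Phi,T)$ and
$b_T=\lambda_{u_T}T$. The assertion made there is that, for ergodic $\Phi$,
\begin{equation}\label{clt}
 Z_T\Rightarrow\NN(0,s),\qquad\text{where } s=\lim b_T^{-1}\Var S_T .
\end{equation}
We allow $s=0$. The assertion presupposes that $\Var S_T<\infty$ for large
$T$, and we assume this throughout.

If $I$ is bounded, then so is $n(t)$. In that case $\Var S_T$ and
\[
 \kappa=\Eb\sum_{t\in G_1}n(t)^2
\]
are automatically finite. The argument in \cite{MSZ} relies on bounded
weights, although its statement admits every Borel set. The next lemma is
needed only to include unbounded $I$.

\begin{lem}\label{l:kappa}
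Under the above assumptions, $\kappa<\infty$ unless $X_T(0)=0$ a.s.\ for
all large $T$.
\end{lem}

\section{Asymptotic normality of the mean excess estimator}\label{sec:clt}

\subsection{The limit theorem}

Write $\Eb_G$ for expectation given $G$. As $\Eb_GS_T=0$, the normalized
conditional variance of $S_T$ is
\begin{equation}\label{VT}
 V_T=\frac{\Eb_GS_T^2}{b_T}
 =\frac1{\lambda T}\sum_{t,t'\in G_T}n(t)n(t')\,r_T(t'-t),
 \qquad\text{and}\qquad \Eb V_T=\frac{\Var S_T}{b_T}.
\end{equation}

\begin{thm}[CLT for random field models]\label{t:main}
Assume Conditions \ref{c:model} and \ref{c:thr}.
\begin{enumerate}[(a)]
\item For every $\theta\in\R$, we have
  $\Eb e^{i\theta Z_T}-\Eb e^{-\theta^2V_T/2}\to0$.
\item Suppose that the limit $s$ exists. Then \eqref{clt} holds if and only
  if $V_T\to s$ in probability.
\item If $\Phi$ is ergodic and $r_T(h)$ converges for each $h$, with limit
  $r(h)$, then $s$ exists, \eqref{clt} holds, and
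  \[
   s=\frac1\lambda\,\Eb\sum_{t\in G_1}\sum_{t'\in G}n(t)n(t')\,r(t'-t).
  \]
\end{enumerate}
\end{thm}

Appendix~\ref{app:main} contains the proofs of the theorem and of
Lemma~\ref{l:kappa}. The following special cases are easy to recognize in
applications.

\begin{cor}\label{cor}
Let $\Phi$ be ergodic and assume Conditions \ref{c:model} and \ref{c:thr}.
Each of the following implies \eqref{clt}:
\begin{enumerate}[(i)]
\item $\inf_Tp_T>0$, as is the case for a fixed threshold;
\item $\P(f(Y(h))>u_T\mid f(Y(0))>u_T)\to0$ for every $h\ne0$;
\item $G$ is strongly mixing, $I$ is bounded, and the limit $s$ exists.
\end{enumerate}
\end{cor}

\subsection{A counterexample}

If $r_T$ keeps changing, then \eqref{VT} averages a different function for
each $T$, and ergodicity alone does not control it. In the next example,
higher marks oscillate faster, at frequencies that resonate with the gaps
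between the locations.

\begin{ex}\label{ex}
Let $\tau$ and $\vartheta$ be independent and uniform on $[0,5)$ and
$[0,1)$, respectively, and put
\[
 g_j=1+\bigl((\vartheta+j\sqrt2)\bmod1\bigr),\qquad
 G=\{\tau+5j,\ \tau+5j+g_j:\ j\in\Z\}.
\]
Choose positive integers $q_1<q_2<\cdots$ such that $q_l\sqrt2$ is within
$8^{-l}$ of an integer. Independently of $G$, take a unit-rate Poisson
process $\Pi$ on $\R$. Attach to its points $x$ mutually independent
variables $K_x$ and $\phi_x$, with $\P(K_x=l)=2^{-l}$ for $l\ge1$ and
$\phi_x$ uniform on $[0,1)$. Define
\[
 Y(t)=4K_x+\cos\bigl(2\pi(q_{K_x}(t-x)+\phi_x)\bigr)
 \quad\text{if }\Pi\cap(t-3,t]=\{x\},
\]
and $Y(t)=0$ if $(t-3,t]$ does not contain exactly one point of $\Pi$. Let
$f(y)=|y|$ and $I=[-2,2]$. Finally, let $u_T=4k-2$ for $4^k\le T<4^{k+1}$,
$k\ge1$, and $u_T=2$ for $T<4$.

Then $\Phi$ is ergodic, $Y(0)$ has moments of all orders, Conditions
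\ref{c:model} and \ref{c:thr} hold, and the limit $s$ exists in
$(0,\infty)$. Nevertheless, $Z_T$ does not converge in distribution to
$\NN(0,s)$.
\end{ex}

The corollary and the example are verified in Appendix~\ref{app:ex}.

\section{Discussion}\label{sec:disc}

The proof in \cite{MSZ} treats the marks, listed in the order of their
locations, as an $m$-dependent sequence. This is correct given $G$.
Unconditionally, the joint law of two neighboring marks depends on the gap
between them, and distant gaps may be strongly dependent.
Example~\ref{ex} exploits this. Conditioning on $G$ both shortens the proof
and confines the dependence between gaps to the single quantity $V_T$.

The other theorem in the body of \cite{MSZ}, on consistency of weighted
estimators in the non-ergodic case (Section~4.2 there), is not used here.
It also needs a further hypothesis if its constant $c_3$ may be chosen
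freely. Take, with equal probabilities, a uniformly shifted copy of $\Z$
with marks $0$ or of $\frac12\Z$ with marks $1$, and let $I=(0,1]$. The
pair intensities are $1$ and $4$, so the second-order mean mark is $4/5$.
Unit weights satisfy the stated conditions with $c_3=5$, but the resulting
estimator tends to $1/2$.

\appendix

\section{Ergodic theory}\label{app:erg}

Let $w(t)$ be a measurable function of the shifted pattern $G-t$ that is
non-negative or satisfies $\Eb\sum_{t\in G_1}|w(t)|<\infty$. Stationarity
gives Campbell's formula
\begin{equation}\label{campbell}
 \Eb\sum_{t\in G\cap B}w(t)=|B|\;\Eb\sum_{t\in G_1}w(t)
\end{equation}
for bounded Borel sets $B$. In the integrable case, and for ergodic $G$,
the ergodic theorem \cite[Theorem~12.2.IV]{DVJ} states that
\begin{equation}\label{ergodic}
 \frac1T\sum_{t\in G_T}w(t)\to\Eb\sum_{t\in G_1}w(t)\quad\text{in }L^1 .
\end{equation}

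Two further facts are used only in Appendix~\ref{app:ex}. First, the
product of an ergodic flow and a mixing flow is ergodic, as the Ces\`aro
criterion for ergodicity shows on product sets. Second, let $\alpha(h)$ be
the supremum of $|\P(E\cap F)-\P(E)\P(F)|$ over events $E$ and $F$
determined by $G\cap(-\infty,0]$ and $G\cap[h,\infty)$, respectively.
Random variables determined by these two parts of $G$ and bounded by $C$
have covariance at most $4C^2\alpha(h)$ in modulus
\cite[Theorem~17.2.1]{IL}. Strong mixing means that $\alpha(h)\to0$ as
$h\to\infty$.

\section{Proof of Theorem \ref{t:main}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{t:main}]
If $X_T(0)=0$ a.s.\ for all large $T$, then $Z_T$, $V_T$ and $r_T$ vanish
and there is nothing to prove. So let $\kappa<\infty$. By
Condition~\ref{c:thr} there is a constant $M$ such that, for large $T$,
\begin{equation}\label{mom}
 \Eb|X_T(0)|^k\le Mp_T,\qquad k=2,3,4 .
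\end{equation}
At most $m=2h_0/d_0+1$ points of $G$ lie within distance $h_0$ of a given
one. Let $\xi(t)$ be a fixed centered function of $Y(t)$, and let the
weights $a(t)$ be determined by $G$. Expanding the square and using
$2|a(t)a(t')|\le a(t)^2+a(t')^2$ gives the familiar bound
\begin{equation}\label{var}
 \Eb_G\Bigl(\sum_{t\in G_T}a(t)\xi(t)\Bigr)^2
 \le m\,\Eb[\xi(0)^2]\sum_{t\in G_T}a(t)^2 .
\end{equation}

(a) \emph{The denominator.} By \eqref{rate}, $(A_T-\lambda T)/b_T\to0$
a.s. At $T_k=(k+\frac12)/\lambda$ the numerator has modulus at least
$\frac12$, because $A_T$ is an integer. Thus $b_{T_k}\to\infty$. Since
$p_T$ is non-increasing, $b_T\ge b_{T_k}T_{k-1}/T_k$ on $[T_{k-1},T_k]$,
and so $b_T\to\infty$.

Inequality \eqref{var} with $\xi=\chi_T-p_T$ gives
$\Eb(N_T-p_TA_T)^2\le m\kappa p_TT=O(b_T)$. Also
$p_TA_T/b_T=A_T/(\lambda T)\to1$ by \eqref{rate}. Hence $N_T/b_T\to1$ in
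probability. The variable $W=S_T/\sqrt{b_T}$ is bounded in $L^2$ by
\eqref{var}, so $Z_T-W\to0$ in probability. It suffices to prove (a) for
$W$.

\emph{The numerator.} Fix $L>h_0$, let $T\ge L$, and put
\[
 B_j=b_T^{-1/2}\sum_{t\in G_T\cap(jL+h_0,\,(j+1)L]}
       n(t)\1_{n(t)\le L}\,X_T(t),\qquad
 W'=\sum_{0\le j<T/L}B_j,\qquad V'=\Eb_GW'^2 .
\]
The omitted part of $[0,T]$ has length at most $2h_0T/L$. By
\eqref{campbell}, \eqref{mom} and \eqref{var},
\begin{equation}\label{cut}
 \Eb(W-W')^2\le\delta_L^2:=\frac{mM}{\lambda}
 \Bigl(\frac{2h_0\kappa}{L}+\Eb\sum_{t\in G_1}n(t)^2\1_{n(t)>L}\Bigr),
\end{equation}
and $\delta_L\to0$ as $L\to\infty$.

A centered variable $B$ with variance $v$ satisfies
$|\Eb e^{i\theta B}-e^{-\theta^2v/2}|\le|\theta|^3\Eb|B|^3$. To see this,
expand both characteristic functions to second order, and note that the
third absolute moment of $\NN(0,v)$ is at most $2v^{3/2}\le2\Eb|B|^3$.
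Given $G$, the $B_j$ are independent and centered. Each has at most
$L/d_0+1$ terms, with weights at most $L$. Comparing products factor by
factor and using Minkowski's inequality, we get
\begin{equation}\label{lyap}
 \bigl|\Eb_Ge^{i\theta W'}-e^{-\theta^2V'/2}\bigr|
 \le|\theta|^3\sum_j\Eb_G|B_j|^3
 \le|\theta|^3\,\frac{2T}{L}\,L^3\Bigl(\frac L{d_0}+1\Bigr)^3
     \frac{Mp_T}{b_T^{3/2}}
 =\frac{C_L|\theta|^3}{\sqrt{b_T}},
\end{equation}
where the constant $C_L$ does not depend on $T$.

The functions $x\mapsto e^{i\theta x}$ and $x\mapsto e^{-\theta^2x^2/2}$
are $|\theta|$-Lipschitz, and
$|\sqrt{V_T}-\sqrt{V'}|\le(\Eb_G(W-W')^2)^{1/2}$ by the triangle
inequality. So \eqref{cut} and \eqref{lyap} give
\[
 \bigl|\Eb e^{i\theta W}-\Eb e^{-\theta^2V_T/2}\bigr|
 \le2|\theta|\delta_L+C_L|\theta|^3b_T^{-1/2}.
\]
Let $T\to\infty$ and then $L\to\infty$.

\medskip
(b) By (a) and L\'evy's continuity theorem, \eqref{clt} is equivalent to
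$\Eb e^{-xV_T}\to e^{-xs}$ for all $x\ge0$. This holds if $V_T\to s$ in
probability. Conversely, the cases $x=1,2$ give
$\Eb(e^{-V_T}-e^{-s})^2\to0$.

\medskip
(c) The functions $r_T$ and $r$ are measurable and bounded in modulus by
$M\1_{[-h_0,h_0]}$. For any such function $\rho$, put
\[
 H_T(\rho)=\frac1{\lambda T}\sum_{t\in G_T}\sum_{t'\in G}
            n(t)n(t')\rho(t'-t).
\]
The variable $H_1(M\1_{[-h_0,h_0]})$ is integrable, being at most
$mM\lambda^{-1}\sum_{t\in G\cap[-h_0,1+h_0]}n(t)^2$. The sums $V_T$ and
$H_T(r_T)$ differ only in terms with $t$ within $h_0$ of $0$ or $T$. Hence
\eqref{campbell} gives
\begin{equation}\label{edge}
 \Eb|V_T-H_T(r_T)|=O(1/T).
\end{equation}
By \eqref{campbell} and dominated convergence,
$\Eb|H_T(r_T)-H_T(r)|\le\Eb H_1(|r_T-r|)\to0$. By \eqref{ergodic},
$H_T(r)\to\Eb H_1(r)$ in $L^1$. Thus $V_T\to\Eb H_1(r)$ in $L^1$. In
particular $s=\lim\Eb V_T=\Eb H_1(r)$, and (b) applies.
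\end{proof}

\begin{proof}[Proof of Lemma \ref{l:kappa} (for unbounded $I$)]
Fix $T>0$ with $\Var S_T<\infty$ and $\|X_T(0)\|_2>0$, and put
$X=X_T/\|X_T(0)\|_2$. It suffices to find $c>0$ such that
\begin{equation}\label{lower}
 \varepsilon:=\Bigl\|\sum_{j=1}^ka_jX(t_j)\Bigr\|_2\ge c\sum_{j=1}^k|a_j|
\end{equation}
for all real $a_j$ and all $t_1<\dots<t_k$ in $[0,T]$ with gaps at least
$d_0$. Indeed, conditioning on $G$ then gives
$\Var S_T\ge c^2\|X_T(0)\|_2^2\,\kappa T$.

Let $U_h:X(t)\mapsto X(t+h)$ be the unitary shifts on the closed linear
span of $X$. Suppose that $\sum|a_j|\le1$ and put
$R=-\sum_{j<k}a_jU_{t_j-t_k}$. Then $\|R\|\le1$ and
$\|(a_k-R)X(0)\|_2=\varepsilon$. For an integer $\ell>h_0/d_0$, the vector
$R^\ell X(0)$ is a combination of $X(t)$ with $t<-h_0$, so it is orthogonal
to $X(0)$. Factoring $a_k-R$ out of $a_k^\ell-R^\ell$ gives
\[
 |a_k|^\ell=\bigl|\langle(a_k^\ell-R^\ell)X(0),X(0)\rangle\bigr|
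 \le\ell\varepsilon .
\]
If no $c$ satisfied \eqref{lower}, there would be a sequence of
combinations with $\sum|a_j|=1$ and $\varepsilon\to0$. As $k\le T/d_0+1$,
we may take $k$ fixed. The last display forces $a_k\to0$. Dropping the last
term and repeating the argument shows that every $a_j\to0$, a
contradiction.
\end{proof}

\section{Proofs of the corollary and the example in Section \ref{sec:clt}}
\label{app:ex}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) The indicators $\chi_T(t)$ decrease in $T$, the limit of $p_T$ is
positive, and $f(Y(t))\in L^2$ by Condition~\ref{c:thr}. By dominated
convergence,
\[
 X_T(t)=\bigl(f(Y(t))-p_T^{-1}\Eb[f(Y(0))\chi_T(0)]\bigr)\chi_T(t)
\]
converges in $L^2$. So $r_T(h)$ converges and Theorem~\ref{t:main}(c)
applies.

(ii) The variance $r_T(0)$ of an excess converges by Condition~\ref{c:thr}.
For $h\ne0$, H\"older's inequality and \eqref{mom} give
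$r_T(h)^2\le Mp_T^{-1}\Eb[\chi_T(0)\chi_T(h)]\to0$. Again
Theorem~\ref{t:main}(c) applies.

(iii) Split the outer sum in $H_T(r_T)$ over the intervals $[j,j+1)$. The
$j$th part is bounded by a constant $C$ and determined by
$G\cap[j-D,j+D]$, where $C$ and $D$ do not depend on $j$ or $T$. The
covariance bound of Appendix~\ref{app:erg} yields
\[
 \Var H_T(r_T)=O\Bigl(\frac1T+\frac1T\sum_{1\le j\le T}\alpha(j)\Bigr)\to0 .
\]
The estimate \eqref{edge} does not require convergence of $r_T$. Together
with $\Eb V_T\to s$, it now gives $V_T\to s$ in $L^1$, and
Theorem~\ref{t:main}(b) applies.
\end{proof}

\begin{proof}[Proof of Example \ref{ex}]
\emph{The hypotheses.} The process $G$ is a factor of the suspension flow,
with constant height $5$, over an irrational rotation. So it is stationary
and ergodic. The marked Poisson process is mixing, and $\Phi$ is a factor
of the product, hence ergodic. Condition~\ref{c:model} holds with $d_0=1$
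and $h_0=3$, and $Y(0)$ has an exponentially decaying tail.

The gaps of $G$ lie alternately in $[1,2)$ and $(3,4]$. Therefore
$n(t)=1$, $\lambda=2/5$, and $A_T-\lambda T$ is bounded. Let
$4^k\le T<4^{k+1}$. An exceedance occurs at $t$ exactly if $(t-3,t]$
contains a single point $x$ of $\Pi$ and $K_x\ge k$. Thus
$p_T=3e^{-3}2^{1-k}$, so $Tp_T\to\infty$ and \eqref{rate} holds. Given an
exceedance, the excess has the law of $4J+2+\cos(2\pi\phi)$, where $\phi$
is uniform on $[0,1)$ and independent of $J$, and $\P(J=j)=2^{-j-1}$ for
$j\ge0$. This law does not depend on $T$, so Condition~\ref{c:thr} holds.

\emph{The covariance.} Let $0\le h\le3$. Given the unmarked process $\Pi$,
the variables $X_T(0)$ and $X_T(h)$ are centered. They are conditionally
independent unless $(-3,0]$ and $(h-3,h]$ contain the same single point,
an event of probability $(3-h)e^{-3-h}$. Averaging over the phase of that
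point and using $\Var(4J)=32$, we obtain
\[
 r_T(h)=\beta(h)\bigl(32+\tfrac12\psi_k(h)\bigr),\qquad
 \beta(h)=\Bigl(1-\frac h3\Bigr)e^{-h},\qquad
 \psi_k(h)=\sum_{l\ge k}2^{k-l-1}\cos(2\pi q_lh).
\]

\emph{The conditional variance.} Points from different pairs are more than
$3$ apart, so \eqref{VT} becomes
\[
 V_T=\frac{65}2+\frac5T\sum_{0\le j<T/5}r_T(g_j)+O(1/T).
\]
For $0\le j\le T$ and $l\ge k$, the numbers $q_lg_j$ and $q_l\vartheta$
differ modulo $1$ by at most $j8^{-l}\le4\cdot2^{-k}$. Hence
$|\psi_k(g_j)-\psi_k(\vartheta)|\le8\pi2^{-k}$. Moreover, the $g_j$ are
equidistributed in $[1,2)$. With $\bar\beta=\int_1^2\beta(h)\,dh>0$, it
follows that
\[
 V_T=\frac{65}2+32\bar\beta+\frac{\bar\beta}2\,\psi_k(\vartheta)+o(1),
\]
where the remainder is uniformly bounded and tends to $0$ a.s. By
orthogonality of the cosines, $\psi_k(\vartheta)$ has mean $0$ and variance
$\frac12\sum_{j\ge1}4^{-j}=\frac16$. Consequently
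\[
 s=\lim\Eb V_T=\frac{65}2+32\bar\beta,\qquad
 \lim\Var V_T=\frac{\bar\beta^2}{24}>0 .
\]
Being uniformly bounded, $V_T$ cannot converge to $s$ in probability. By
Theorem~\ref{t:main}(b), \eqref{clt} fails.
\end{proof}

\end{document}
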